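\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\qedtr}{\hfill$\triangle$}

\begin{document}
\title{Sharp regularity thresholds for cyclic projections\\ onto nonconvex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kruger and Thao proved local linear convergence of cyclic projections onto $m$ closed sets in a Hilbert space, assuming that the uniform regularity constant $\hat c$ is less than $1/(m-1)$, one set is super-regular, and the step lengths satisfy a monotonicity condition. We remove the last two assumptions and find the exact worst-case rate. We then show that only the sets which are not super-regular need to be counted: if there are at most $r$ of them and $r\ge7$, then $\hat c<1/(r-1)$ is sufficient, whatever the value of $m$. Both thresholds are best possible, already in the plane.
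\end{abstract}

\section{Introduction}

The method of cyclic projections looks for a common point of closed sets $\Omega_1,\ldots,\Omega_m$ by projecting onto each of them in turn. Its convex theory is classical; see \cite{BauBor96}. Without convexity, local linear convergence is usually derived from assumptions of two kinds: one on the way the sets meet, such as \emph{uniform regularity} (\emph{transversality}) \cite{Kru05,Kru06,Kru09}, and one on the individual sets, such as \emph{super-regularity} \cite{LewLukMal09}.

For two sets, the roles of these assumptions are well understood. Lewis, Luke and Malick \cite{LewLukMal09} established linear convergence for a uniformly regular pair with one super-regular member, and Drusvyatskiy, Ioffe and Lewis \cite{DruIofLew15} showed that super-regularity can be dropped. Other refinements can be found in \cite{BauLukPhaWan13,HesLuk13,NolRon16,KruTha16}.

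Less is known when $m\ge3$. Dao and Phan \cite{DaoPha19} and Luke, Thao and Tam \cite{LukThaTam18} work under weak assumptions on the intersection, but require every set to be super-regular or to have a similar property. The theorem of Kruger and Thao \cite[Theorem~3]{KruTha13} allows all sets but one to be arbitrary. It requires a constant $\hat c$, which characterizes uniform regularity, to be less than $1/(m-1)$. It also applies only to those sequences in which a prescribed step of each cycle is the longest one, a condition which cannot in general be checked in advance.

In this paper, we determine how small $\hat c$ has to be for all sequences of exact, unrelaxed cyclic projections to converge. First, the inequality $\hat c<1/(m-1)$ is sufficient by itself, and it can be weakened to a spectral condition on the pairwise angles (Theorem~\ref{T1}). The worst-case rate is the same as for half-spaces with the same angles. Second, and this is our main result, the number $m$ can be replaced by the number $r$ of sets which are not super-regular: it is sufficient that
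$$
\hat c<\frac1{\max\{r-1,6\}},
$$
regardless of how many super-regular sets there are and where they stand in the cycle (Theorem~\ref{T2} and Corollary~\ref{C2}). At $\hat c=1/(r-1)$ convergence can be sublinear, and above this value the method can diverge from points arbitrarily close to the intersection. Thus $1/(r-1)$ is the exact threshold when $r=m\ge3$ and when $r\ge7$. For the remaining small values of $r$, we obtain sufficient conditions which we do not claim to be optimal. Some condition beyond uniform regularity is needed even for two linear subspaces and one nonconvex set.

Two earlier ideas are used. Adding up angle estimates over a cycle comes from \cite{KruTha13}. Estimating the distance to an irregular set through its normals at all nearby points goes back to \cite{DruIofLew15}, where this is done by means of an error bound; we use a mean value inequality. For linear subspaces and linear projections, criteria based on pairwise angles appear in Kassabov \cite{Kas11} and Oppenheim \cite{Opp18}.

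Section~\ref{S2} contains the definitions of the regularity constants and the statement of the theorem from \cite{KruTha13}. In Section~\ref{S3}, we estimate the distances to the sets along a sequence of projections. The convergence theorems and the examples showing their sharpness are in Section~\ref{S4}.

Throughout, $X$ is a real Hilbert space with closed unit ball $\B$, and $B_\delta(x):=x+\delta\B$. We write $d(x,\Omega)$ for the distance from $x$ to $\Omega$ and $P_\Omega(x)$ for the (possibly empty) set of nearest points. The polar of a cone $Q$ is $Q^\circ$, the spectral radius of a matrix $C$ is $\varrho(C)$, and $\alpha_+:=\max\{\alpha,0\}$. Inequalities between vectors in $\R^m$ are componentwise.

\section{Regularity constants and cyclic projections}\label{S2}

We fix a collection $\bO=\{\Omega_1,\ldots,\Omega_m\}$ ($m>1$) of closed subsets of $X$ and a point $\bar x\in\cap_{i=1}^m\Omega_i$. Indices of the sets, and of quantities attached to them, are read modulo $m$.

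The \emph{Fr\'echet normal cone} and the \emph{strict $\delta$-normal cone} to a set $\Omega$ are
$$
N_\Omega(x):=\Big\{u\mid\limsup_{\Omega\ni z\to x}\frac{\langle u,z-x\rangle}{\|z-x\|}\le0\Big\},
\qquad
\widehat N_\Omega(\bar x,\delta):=\bigcup_{x\in\Omega\cap B_\delta(\bar x)}N_\Omega(x).
$$
As in \cite{KruTha13}, set
$$
\hat\eta:=\lim_{\delta\downarrow0}\inf\Big\{\Big\|\sum_{i=1}^mu_i\Big\|\mid u_i\in\widehat N_{\Omega_i}(\bar x,\delta),\ \sum_{i=1}^m\|u_i\|=1\Big\},
\qquad
\hat c:=1-2\hat\eta^2,
$$
with $\inf\emptyset:=1$. The collection is \emph{uniformly regular} at $\bar x$ if and only if $\hat\eta>0$, that is, $\hat c<1$; see \cite[Theorem~1]{KruTha13}. The reader may take this as the definition. If $c\in(\hat c,1)$, then, for all small $\delta>0$,
\begin{equation}\label{UR}
\Big\|\sum_{i=1}^mu_i\Big\|^2\ge\frac{1-c}{2}\Big(\sum_{i=1}^m\|u_i\|\Big)^2
\quad\mbox{for all }u_i\in\widehat N_{\Omega_i}(\bar x,\delta).
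\end{equation}

We also use the constant from \cite{LewLukMal09} for each pair of sets:
$$
\hat c_{ij}:=\lim_{\delta\downarrow0}\sup\big\{-\langle u,v\rangle\mid u\in\widehat N_{\Omega_i}(\bar x,\delta)\cap\B,\ v\in\widehat N_{\Omega_j}(\bar x,\delta)\cap\B\big\}\quad(i\ne j).
$$
Together with $\hat c_{ii}:=0$, these numbers form a symmetric nonnegative $m\times m$ matrix $\widehat C$. Applying \eqref{UR} to two unit vectors, we get $\hat c_{ij}\le\hat c_+$, and hence
\begin{equation}\label{pair}
\varrho(\widehat C)\le(m-1)\hat c_+.
\end{equation}

\begin{definition}[\cite{LewLukMal09}]
A closed set $\Omega$ is \emph{super-regular} at $\bar x\in\Omega$ if, for every $\gamma>0$, there is a $\delta>0$ such that
\begin{equation}\label{SR}
\langle u,z-x\rangle\le\gamma\|u\|\,\|z-x\|\quad\mbox{for all }x,z\in\Omega\cap B_\delta(\bar x),\ u\in N_\Omega(x).
\end{equation}
\end{definition}

Convex sets and smooth manifolds have this property.

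\begin{definition}
A finite or infinite sequence $x_0,x_1,\ldots$ is a sequence of \emph{cyclic projections} if $x_k\in P_{\Omega_k}(x_{k-1})$ for $k\ge1$. Its step lengths are $s_k:=\|x_k-x_{k-1}\|$. We say that cyclic projections \emph{converge locally with rate} $\mu\in(0,1)$ if, for every infinite sequence of this kind with $x_0$ close enough to $\bar x$, there is an $\tilde x\in\cap_{i=1}^m\Omega_i$ such that $\|x_k-\tilde x\|=O(\mu^k)$.
\end{definition}

In infinite dimensions nearest points need not exist and, as in \cite{KruTha13}, our statements concern those sequences which do. The next theorem is our point of departure.

\begin{theorem}[\cite{KruTha13}, Theorem 3]\label{T0}
Let $\hat c<1/(m-1)$, let $\Omega_1$ be super-regular at $\bar x$, and let $\kappa\in((m-1)\hat c_+,1)$. If a sequence of cyclic projections starts close enough to $\bar x$ and satisfies
\begin{equation}\label{mono}
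s_{km+i+1}\le s_{km+2}\quad(i=2,\ldots,m;\ k=0,1,\ldots),
\end{equation}
then it converges to a point of $\cap_{i=1}^m\Omega_i$ with rate $\sqrt[m]{\kappa}$.
\end{theorem}

Our rates are expressed through two quantities. For $r\ge2$ and $c>0$, let $q_r(c)$ be the unique positive solution $q$ of the equation
\begin{equation}\label{q}
c\sum_{j=1}^{r-1}q^{-j}=1.
\end{equation}
Set $q_r(c):=0$ if $r=1$ or $c=0$. For $q>0$, the left-hand side of \eqref{q} is less than $1$ exactly when $q>q_r(c)$. In particular, $q_r(c)<1$ if and only if $(r-1)c<1$. In this case, for $r\ge2$, we have $q_r(c)^{r-1}\le(r-1)c$.

Next, let $C=(c_{ij})$ be a symmetric nonnegative $m\times m$ matrix with zero diagonal, and let $L$ be its strictly lower triangular part. Set
$$
G(C):=(I-L)^{-1}L^\top=(I+L+\ldots+L^{m-1})L^\top,\qquad\lambda(C):=\varrho(G(C)).
$$
This is the Gauss--Seidel iteration matrix of $I-C$. Part (i) of the following lemma belongs to the Stein--Rosenberg theorem, cf. \cite{Var00}.

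\begin{lemma}\label{GS}
Suppose $\varrho(C)<1$. Then
\begin{enumerate}
\item[(i)] $\lambda(C)\le\varrho(C)$;
\item[(ii)] $\lambda(C)\le q_m(c)^m$ if no entry of $C$ exceeds $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We can assume that $\lambda:=\lambda(C)>0$. By the Perron--Frobenius theorem, $G(C)p=\lambda p$ for some nonzero $p\ge0$, that is,
\begin{equation}\label{PF}
p=Lp+\lambda^{-1}L^\top p.
\end{equation}
Hence $\min\{1,\lambda\}p\le Cp$. Taking the scalar product with $p$ gives $\min\{1,\lambda\}\le\varrho(C)<1$, which proves (i). Now set $q:=\sqrt[m]{\lambda}$ and $y_i:=q^{-i}p_i$. By \eqref{PF},
$$
y_i=\sum_{j<i}c_{ij}q^{j-i}y_j+\sum_{j>i}c_{ij}q^{j-i-m}y_j.
$$
Each of the exponents $-1,\ldots,-(m-1)$ occurs here once. Choosing $i$ with the largest $y_i$, we get $1\le c\sum_{j=1}^{m-1}q^{-j}$, and so $q\le q_m(c)$.
\end{proof}

\section{Distance estimates in a Hilbert space}\label{S3}

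Let $U_\delta$ denote the open ball with center $\bar x$ and radius $\delta/2$. If $\bar x\in\Omega$ and $\omega\in P_\Omega(z)$, then $z-\omega\in N_\Omega(\omega)$ and
\begin{equation}\label{double}
\|z-\omega\|\le\|z-\bar x\|,\qquad\|\omega-\bar x\|\le2\|z-\bar x\|.
\end{equation}
In particular, $z-\omega\in\widehat N_\Omega(\bar x,\delta)$ whenever $z\in U_\delta$.

We begin with a form of the mean value inequality for the distance function. Its proof uses the fact that the points having a nearest point in a nonempty closed subset of a Hilbert space are dense; see \cite[Chapter~1]{ClaLedSteWol98}.

\begin{lemma}\label{MV}
Let $\Omega$ be closed, $\bar x\in\Omega$, $x,y\in U_\delta$ and $\alpha\ge0$. If $\langle u,y-x\rangle\le\alpha\|u\|$ for all $u\in\widehat N_\Omega(\bar x,\delta)$, then $d(y,\Omega)\le d(x,\Omega)+\alpha$.
\end{lemma}

\begin{proof}
Set $h:=y-x$ and let $t>0$. If $z\in U_\delta$ and $\omega\in P_\Omega(z)$, then expanding $\|z-\omega+th\|^2$ gives
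$$
d^2(z+th,\Omega)\le d^2(z,\Omega)+2t\alpha\,d(z,\Omega)+t^2\|h\|^2.
$$
By density and continuity, this holds for all $z\in U_\delta$. For $\varepsilon>0$, the function $\psi:=(d^2(\cdot,\Omega)+\varepsilon^2)^{1/2}$ therefore satisfies
$$
\psi(z+th)\le\psi(z)+\frac{2t\alpha\,d(z,\Omega)+t^2\|h\|^2}{2\psi(z)}\le\psi(z)+t\alpha+\frac{t^2\|h\|^2}{2\varepsilon}.
$$
Take $t=1/n$ and add these inequalities for $z=x+jh/n$, $j=0,\ldots,n-1$. We obtain $\psi(y)\le\psi(x)+\alpha+\|h\|^2/(2n\varepsilon)$. It remains to let $n\to\infty$ and then $\varepsilon\downarrow0$.
\end{proof}

For the next two propositions, fix numbers $c'$ and $c$ with $\hat c_+<c'<c\le1/2$, and set $\gamma:=c-c'$. Choose $\delta>0$ such that \eqref{UR} holds with $c'$ in place of $c$, and \eqref{SR} holds for each of the sets $\Omega_i$ which is super-regular at $\bar x$. Let $x_0,\ldots,x_N$ be a sequence of cyclic projections lying in $U_\delta$. For $m\le k\le N$ and $k<l\le k+m$, define
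\begin{equation}\label{f}
f_k(l):=\Big(\|x_k-x_{l-m}\|-(1-c')\sum_{j=l-m+1}^ks_j\Big)_+.
\end{equation}
At time $k$, the point $x_{l-m}$ is the latest projection onto $\Omega_l$. So \eqref{f} compares the displacement since that projection with the length of the path travelled. Note that $f_k(k+m)=0$.

The first proposition says that the iterates can move away from a set only along an almost straight path.

\begin{proposition}\label{P1}
\begin{enumerate}
\item[(i)] $d(x_k,\Omega_l)\le f_k(l)$ for $m\le k\le N$ and $k<l\le k+m$. In particular, $s_k\le f_{k-1}(k)$ for $m<k\le N$.
\item[(ii)] $f_k(l)\le f_{k-1}(l)+cs_k$ for $m<k\le N$ and $k<l<k+m$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Set $h:=x_k-x_{l-m}$ and $S:=\sum_{j=l-m+1}^ks_j$. Since $x_{l-m}\in\Omega_l$, we can assume that $h\ne0$. The vector $-h$ is the sum of the normals $x_{j-1}-x_j\in\widehat N_{\Omega_j}(\bar x,\delta)$, $l-m<j\le k$. Modulo $m$, these indices differ from one another and from $l$. Hence, for a unit vector $u\in\widehat N_{\Omega_l}(\bar x,\delta)$, inequality \eqref{UR} yields
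$$
2\|h\|^2-2\|h\|\langle u,h\rangle=\big\|\,\|h\|u-h\big\|^2\ge\frac{1-c'}{2}(\|h\|+S)^2\ge2(1-c')\|h\|S.
$$
Thus $\langle u,h\rangle\le\|h\|-(1-c')S\le f_k(l)$, and Lemma~\ref{MV} applies with $x=x_{l-m}$ and $y=x_k$.

(ii) This follows from the triangle inequality and $c'<c$.
\end{proof}

By (ii), a step can increase all the quantities \eqref{f} at once. A projection onto a super-regular set behaves better: it can increase only those which are small, and it decreases the others.

\begin{proposition}\label{P2}
Let $m<k\le N$ and $k<l<k+m$. Suppose $\Omega_k$ is super-regular at $\bar x$, and $M>0$ satisfies
$$
f_{k-1}(l)\le M\quad\mbox{and}\quad d(x_{l-m},\Omega_k)\le M.
$$
Then, with $\theta:=\exp(-s_k/M)$,
\begin{equation}\label{damp}
f_k(l)\le\theta f_{k-1}(l)+(1-\theta)\,2cM.
\end{equation}
\end{proposition}

\begin{proof}
We can assume that $s_k>0$. Set $a:=x_{l-m}$, $v:=(x_k-x_{k-1})/s_k$, $S:=\sum_{j=l-m+1}^{k-1}s_j$ and, for $t\in[0,s_k]$,
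$$
x(t):=x_{k-1}+tv,\qquad Y(t):=\|x(t)-a\|,\qquad\varphi(t):=\big(Y(t)-(1-c')(S+t)\big)_+.
$$
The function $\varphi$ is Lipschitz continuous, $\varphi(0)=f_{k-1}(l)$ and $\varphi(s_k)=f_k(l)$. Since $Y(t)\le S+t$, we also have
\begin{equation}\label{phiY}
\varphi(t)\le c'Y(t).
\end{equation}

Let $z\in\Omega_k\cap B_\delta(\bar x)$. Applying \eqref{SR} to $-v\in N_{\Omega_k}(x_k)$ and using $\gamma<1$, we get
$$
\langle v,x(t)-z\rangle=\langle v,x_k-z\rangle-(s_k-t)\le\gamma\|x_k-z\|-(s_k-t)\le\gamma\|x(t)-z\|.
$$
Consequently, $\langle v,x(t)-a\rangle\le\gamma Y(t)+(1+\gamma)\|a-z\|$. As $a\in U_\delta$, the infimum of $\|a-z\|$ over all such $z$ equals $d(a,\Omega_k)$, and so
$$
\langle v,x(t)-a\rangle\le\gamma Y(t)+(1+\gamma)M.
$$
Suppose $\varphi(t)>0$. Then $Y(t)>0$ and $Y'(t)=\langle v,x(t)-a\rangle/Y(t)\le1$. By \eqref{phiY} and the inequality $(1+\gamma)c'\le c$, we also have $Y'(t)\le\gamma+cM/\varphi(t)$. Since $\varphi'=Y'-1+c'$ and $c'+\gamma=c$, it follows that
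\begin{equation}\label{ode}
\varphi'(t)\le c-1+\min\Big\{1,\frac{cM}{\varphi(t)}\Big\}\quad\mbox{whenever }\varphi(t)>0.
\end{equation}

If $\varphi(t)\ge M$, the right-hand side of \eqref{ode} is at most $2c-1\le0$. Since $\varphi(0)\le M$, we conclude that $\varphi\le M$ on $[0,s_k]$. Next,
$$
\min\{1,c/y\}\le1+c-y\quad(0<y\le1).
$$
This is obvious for $y\le c$, and for $y\ge c$ it is equivalent to $(y-c)(y-1)\le0$. With $y=\varphi(t)/M$, inequality \eqref{ode} now gives
$$
\varphi'(t)\le2c-\varphi(t)/M.
$$
The last inequality also holds almost everywhere on the set where $\varphi=0$, because $\varphi'=0$ almost everywhere on that set. Hence $e^{t/M}(\varphi(t)-2cM)$ is nonincreasing on $[0,s_k]$, which proves \eqref{damp}.
\end{proof}

\section{Convergence of cyclic projections}\label{S4}

The following standard argument allows us to consider only sequences which stay near $\bar x$.

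\begin{lemma}\label{loc}
Let $\delta,K>0$ and $\mu\in(0,1)$. Suppose every finite sequence $x_0,\ldots,x_N$ of cyclic projections lying in $U_\delta$ satisfies $s_k\le K\|x_0-\bar x\|\mu^k$ for $1\le k\le N$. Then cyclic projections converge locally with rate $\mu$.
\end{lemma}

\begin{proof}
Let $(1+K/(1-\mu))\|x_0-\bar x\|<\delta/4$. If $x_0,\ldots,x_N\in U_\delta$, then $\|x_N-\bar x\|<\delta/4$, and $x_{N+1}\in U_\delta$ by \eqref{double}. So the bound on $s_k$ holds for all $k$, and $(x_k)$ converges with rate $\mu$. Each of the closed sets $\Omega_i$ contains a subsequence, and hence the limit.
\end{proof}

We first treat arbitrary closed sets.

\begin{theorem}\label{T1}
Suppose $\varrho(\widehat C)<1$. Then $\lambda(\widehat C)<1$ and, for any $\kappa\in(\lambda(\widehat C),1)$, cyclic projections converge locally with rate $\sqrt[m]{\kappa}$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{GS}. By continuity of the spectral radius, there is a symmetric matrix $C$ with zero diagonal such that $c_{ij}>\hat c_{ij}$ for $i\ne j$ and $\lambda(C)<\kappa$. Choose $\delta>0$ such that
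$$
-\langle u,v\rangle\le c_{ij}\|u\|\,\|v\|\quad\mbox{for all }u\in\widehat N_{\Omega_i}(\bar x,\delta),\ v\in\widehat N_{\Omega_j}(\bar x,\delta),\ i\ne j.
$$
Let $x_0,\ldots,x_N\in U_\delta$ be a sequence of cyclic projections and $m<k\le N$. For $u\in\widehat N_{\Omega_k}(\bar x,\delta)$,
$$
\langle u,x_{k-1}-x_{k-m}\rangle=-\sum_{j=k-m+1}^{k-1}\langle u,x_{j-1}-x_j\rangle\le\|u\|\sum_{j=k-m+1}^{k-1}c_{kj}s_j.
$$
Since $x_{k-m}\in\Omega_k$, Lemma~\ref{MV} gives
$$
s_k=d(x_{k-1},\Omega_k)\le\sum_{j=k-m+1}^{k-1}c_{kj}s_j.
$$
Define $\sigma_k:=2^m\|x_0-\bar x\|$ for $1\le k\le m$ and
\begin{equation}\label{rec}
\sigma_k:=\sum_{j=k-m+1}^{k-1}c_{kj}\sigma_j\quad(k>m).
\end{equation}
By \eqref{double} and induction, $s_k\le\sigma_k$ for $k\le N$. In terms of the vectors $\sigma^{(n)}:=(\sigma_{nm+1},\ldots,\sigma_{nm+m})^\top$, relation \eqref{rec} reads $\sigma^{(n)}=L\sigma^{(n)}+L^\top\sigma^{(n-1)}$. Hence $\sigma^{(n)}=G(C)^n\sigma^{(0)}$. As $\|G(C)^n\|=O(\kappa^n)$, the conclusion follows from Lemma~\ref{loc}.
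\end{proof}

Combining Theorem~\ref{T1} with \eqref{pair} and Lemma~\ref{GS}~(ii), we obtain the next statement.

\begin{corollary}\label{C1}
If $\hat c<1/(m-1)$, then cyclic projections converge locally with any rate $\mu\in(q_m(\hat c_+),1)$.
\end{corollary}

\begin{remark}
Corollary~\ref{C1} contains Theorem~\ref{T0} and needs neither super-regularity nor condition \eqref{mono}. The rate is also better, as $q_m(\hat c_+)\le((m-1)\hat c_+)^{1/(m-1)}$. The assumption of Theorem~\ref{T1} is weaker still. For instance, the coordinate hyperplanes in $\R^m$ have $\widehat C=0$, while $\hat c=1-2/m>1/(m-1)$ if $m\ge4$. When $m=2$, both assumptions reduce to uniform regularity, and linear convergence is known from \cite{DruIofLew15}.
\end{remark}

The rate in Theorem~\ref{T1} is exact for every matrix of angles. This is seen from the classical correspondence between projections onto hyperplanes and the Gauss--Seidel method.

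\begin{example}
Let $C$ be symmetric and nonnegative with zero diagonal, $\varrho(C)<1$ and $\lambda:=\lambda(C)>0$. Then $I-C$ is the Gram matrix of a basis $u_1,\ldots,u_m$ of $\R^m$. The half-spaces $\Omega_i:=\{x\mid\langle u_i,x\rangle\le0\}$ have $\widehat C=C$ at $\bar x=0$. With $p$ as in \eqref{PF}, the numbers $\sigma_{nm+i}:=\lambda^np_i$ satisfy \eqref{rec}. Set $x_k:=\sum_{j>k}\sigma_ju_j$. Splitting this sum into blocks of $m$ terms and using \eqref{rec}, we get $\langle u_k,x_k\rangle=0$. Since $x_{k-1}-x_k=\sigma_ku_k$, this is a sequence of cyclic projections. It satisfies $x_{nm}=\lambda^nx_0\ne0$, and it can be scaled to start arbitrarily close to $0$.
\qedtr
\end{example}

We now come to the main theorem. Its assumptions and its contraction factor per cycle do not involve $m$.

\begin{theorem}\label{T2}
Let $1\le r\le m$. Suppose at most $r$ of the sets $\Omega_1,\ldots,\Omega_m$ fail to be super-regular at $\bar x$, and
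\begin{equation}\label{cond}
(r-1)\hat c_+<1,\qquad2\hat c_+(1+\hat c_+)^r<1.
\end{equation}
Then cyclic projections converge locally with rate $\sqrt[m]{\kappa}$ for any $\kappa$ such that
\begin{equation}\label{kappa}
\max\big\{q_r(\hat c_+)^r,\ 2\hat c_+(1+\hat c_+)^r\big\}<\kappa<1.
\end{equation}
\end{theorem}

\begin{proof}
Set $q:=\sqrt[r]{\kappa}$. By \eqref{kappa}, there is a $c>\hat c_+$ such that
\begin{equation}\label{choice}
c\sum_{j=1}^{r-1}q^{-j}\le1\qquad\mbox{and}\qquad2c(1+c)^n\le q^n\quad(n=0,\ldots,r).
\end{equation}
(In the second group, the case $n=r$ implies the others.) In particular, $c\le1/2$. Take $c'\in(\hat c_+,c)$ and choose $\delta$ as in Section~\ref{S3}. Let $x_0,\ldots,x_N\in U_\delta$ be a sequence of cyclic projections. We are going to verify the assumption of Lemma~\ref{loc}, and can suppose that $x_0\ne\bar x$.

Select $r$ indices in $\{1,\ldots,m\}$, including those of all the sets which are not super-regular. Let $J$ be the set of positive integers congruent to one of them modulo $m$. Denote
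$$
J(k,l):=\{j\in J\mid k<j<l\},\qquad\nu(l):=|\{j\in J\mid j\le l\}|.
$$
For $m\le k\le N$, define successively for $l=k+1,\ldots,k+m$
\begin{equation}\label{F}
F_k(l):=f_k(l)+c\sum_{j\in J(k,l)}F_k(j).
\end{equation}
This is the bound on $s_l$ which Proposition~\ref{P1} would give if all intermediate steps with indices outside $J$ were zero. Solving the recursion, we get
\begin{equation}\label{F2}
F_k(l)=f_k(l)+c\sum_{j\in J(k,l)}(1+c)^{|J(j,l)|}f_k(j).
\end{equation}
The coefficients of the values of $f_k$ in \eqref{F2} are positive, and their sum is $(1+c)^{|J(k,l)|}$.

Set $A:=2^{2m+1}(1+c)^rq^{-3r}\|x_0-\bar x\|$ and
$$
b_l:=\begin{cases}Aq^{\nu(l)}&\mbox{if }l\in J,\\(1+c)Aq^{\nu(l)}&\mbox{if }l\notin J.\end{cases}
$$
These numbers have the following two properties:
\begin{gather}
\label{b1}
c\sum_{j\in J(l-m,l)}b_j\le b_l\quad(l>m),\\
\label{b2}
2c(1+c)^{|J(k,l)|}b_k\le b_l\le b_k\quad(k\notin J,\ k<l<k+m).
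\end{gather}
Indeed, as $j$ runs through $J(l-m,l)$, the difference $\nu(l)-\nu(j)$ takes the values $1,\ldots,r-1$ if $l\in J$, and the values $0,\ldots,r-1$ if $l\notin J$. In both cases, \eqref{b1} follows from the first inequality in \eqref{choice}. To check \eqref{b2}, put $n:=\nu(l)-\nu(k)\in\{0,\ldots,r\}$. Then $|J(k,l)|$ equals $n-1$ if $l\in J$, and $n$ if $l\notin J$. In both cases, the left inequality in \eqref{b2} reduces to $2c(1+c)^n\le q^n$. The right one holds because $q<1$.

We prove by induction on $k\in\{m,\ldots,N\}$ that
\begin{equation}\label{claim}
F_k(l)\le b_l\quad(k<l\le k+m).
\end{equation}
If $k\le2m$, then $f_k(l)\le2^{2m+1}\|x_0-\bar x\|$ by \eqref{double}, while $\nu(l)\le3r$. So \eqref{claim} follows from \eqref{F2} and the choice of $A$. Now let $k>2m$, and suppose that \eqref{claim} holds at all times $m,\ldots,k-1$. We first consider the indices $l$ with $k<l<k+m$.

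\emph{Case 1}: $k\in J$. By Proposition~\ref{P1}, $f_k(j)\le f_{k-1}(j)+cf_{k-1}(k)$ for $k<j<k+m$. Since $J(k-1,l)=J(k,l)\cup\{k\}$, formula \eqref{F2} gives
\begin{align*}
F_k(l)&\le f_{k-1}(l)+c\sum_{j\in J(k,l)}(1+c)^{|J(j,l)|}f_{k-1}(j)+c(1+c)^{|J(k,l)|}f_{k-1}(k)\\
&=F_{k-1}(l)\le b_l.
\end{align*}

\emph{Case 2}: $k\notin J$. Then $\Omega_k$ is super-regular. Let $k<j<k+m$. By the induction hypothesis and \eqref{b2},
$$
f_{k-1}(j)\le F_{k-1}(j)\le b_j\le b_k.
$$
Moreover, $m<j-m<k<j$, so that Proposition~\ref{P1}~(i) and the induction hypothesis at time $j-m$ yield
$$
d(x_{j-m},\Omega_k)\le f_{j-m}(k)\le F_{j-m}(k)\le b_k.
$$
Thus Proposition~\ref{P2} applies with $M=b_k$:
$$
f_k(j)\le\theta f_{k-1}(j)+(1-\theta)\,2cb_k\quad(k<j<k+m),
$$
where $\theta=\exp(-s_k/b_k)\in(0,1]$ does not depend on $j$. Since $J(k-1,l)=J(k,l)$, it follows from \eqref{F2} and \eqref{b2} that
$$
F_k(l)\le\theta F_{k-1}(l)+(1-\theta)\,2c(1+c)^{|J(k,l)|}b_k\le b_l.
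$$

It remains to consider $l=k+m$. In either case, by \eqref{F}, the equality $f_k(k+m)=0$, the estimates just proved and \eqref{b1},
$$
F_k(k+m)=c\sum_{j\in J(k,k+m)}F_k(j)\le c\sum_{j\in J(k,k+m)}b_j\le b_{k+m}.
$$
This proves \eqref{claim}.

Finally, $\nu(k)\ge r(k/m-1)$. Hence, for $m<k\le N$,
$$
s_k\le f_{k-1}(k)=F_{k-1}(k)\le b_k\le(1+c)A\kappa^{-1}(\sqrt[m]{\kappa})^k,
$$
while $s_k\le2^m\|x_0-\bar x\|$ for $k\le m$. Since $A$ is a fixed multiple of $\|x_0-\bar x\|$, Lemma~\ref{loc} completes the proof.
\end{proof}

\begin{corollary}\label{C2}
Let $1\le r\le m$. If at most $r$ of the sets fail to be super-regular at $\bar x$ and
$$
\hat c<\frac1{\max\{r-1,6\}},
$$
then cyclic projections converge locally with a linear rate.
\end{corollary}

\begin{proof}
Set $n:=\max\{r-1,6\}$. The first inequality in \eqref{cond} is clear. The sequence $(1+1/n)^{n+1}$ is decreasing, and so
$$
2\hat c_+(1+\hat c_+)^r\le\frac2n\Big(1+\frac1n\Big)^{n+1}\le\frac13\Big(\frac76\Big)^7=\frac{823543}{839808}<1.
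$$
Hence Theorem~\ref{T2} applies.
\end{proof}

The next example shows that neither the threshold $1/(r-1)$ nor the factor $q_r(\hat c)^r$ can be improved.

\begin{example}\label{E2}
Let $2\le r\le m$ and $c\in(0,1)$. We construct $m$ closed sets in $\R^2$, the last $m-r$ of them convex, with $\hat c=c$ at $\bar x=0$. For suitable starting points arbitrarily close to $0$, they have a sequence of cyclic projections such that:
\begin{enumerate}
\item[(a)] if $c<1/(r-1)$, then $x_{jm}=q_r(c)^{rj}x_0\ne0$ for all $j$;
\item[(b)] if $c=1/(r-1)$, then $x_k\to0$ and $j\|x_{jm}\|\to1/r$;
\item[(c)] if $c>1/(r-1)$, then $\|x_k\|\to\infty$.
\end{enumerate}
In cases (b) and (c), all the projections involved are unique.

Take $v:=(1,0)$, $w:=(c,\sqrt{1-c^2})$ and $Q:=\{x\mid\langle v,x\rangle\ge0,\ \langle w,x\rangle\le0\}$. The cone $Q^\circ$ is generated by $-v$ and $w$. For $t\ge0$, the projections of $-tv$ and $tv$ onto $Q$ are $0$ and $t(v-cw)$, respectively. Thus
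\begin{equation}\label{dQ}
d(-tv,Q)=t,\qquad d(tv,Q)=ct.
\end{equation}
Define an increasing sequence $(t_k)$ as follows. In case (a), $t_k:=-q_r(c)^k$ $(k\ge1)$. In case (b), $t_k:=-1/k$ $(k\ge1)$. In case (c), $t_k:=q^k$ $(k\in\Z)$ with some $q\in(1,q_r(c))$. Whenever $t_{k-r}$ is defined,
\begin{equation}\label{tk}
t_k-t_{k-1}\le c(t_{k-1}-t_{k-r}),
\end{equation}
and the inequality is strict in cases (b) and (c). This follows from \eqref{q} in cases (a) and (c), and from the strict decrease of the increments in case (b). Set
$$
T_i:=\{0\}\cup\{t_k\mid k\equiv i\ (\mathrm{mod}\ r)\},\qquad\Omega_i:=\bigcup_{t\in T_i}(tv+Q)\quad(1\le i\le r),
$$
and $\Omega_i:=\R\times(-\infty,0]$ for $r<i\le m$. These sets are closed, because $T_i$ is closed and the norm on $Q$ is bounded by a multiple of the absolute value of the second coordinate.

Let $k\equiv i\pmod r$, with $t_{k-r}$ defined. Every $t\in T_i$ satisfies $t\ge t_k$ or $t\le t_{k-r}$. By \eqref{dQ}, the distance from $t_{k-1}v$ to $tv+Q$ equals $t-t_{k-1}$ in the first case and $c(t_{k-1}-t)$ in the second. Hence \eqref{tk} gives $t_kv\in P_{\Omega_i}(t_{k-1}v)$, with uniqueness when the inequality is strict. The half-planes contain the line $\R v$. Starting from $x_0=t_{nr}v$, we therefore obtain $x_{jm}=t_{(n+j)r}v$. This proves (a)--(c), as $t_{nr}$ can be taken arbitrarily close to $0$.

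It remains to compute $\hat c$. Since $\Omega_i+Q=\Omega_i$ for all $i\le m$, all normals lie in $Q^\circ$. With $e:=(w-v)/\|w-v\|$ and $\eta:=\sqrt{(1-c)/2}$, we have $\langle w,e\rangle=\langle-v,e\rangle=\eta$, and so $\langle u,e\rangle\ge\eta\|u\|$ for $u\in Q^\circ$. Thus $\hat\eta\ge\eta$. On the other hand, $-v$ is normal to $\Omega_1$ at $t_kv$ for $k\equiv1\pmod r$. If $k\equiv2\pmod r$ and $\varepsilon>0$ is small, then the projection of $(t_k+\varepsilon)v$ onto $\Omega_2$ is $(t_k+\varepsilon)v-c\varepsilon w$, and $w$ is normal to $\Omega_2$ there. Points of both kinds accumulate at $0$, so $\hat\eta\le\|w-v\|/2=\eta$. Hence $\hat c=c$.
\qedtr
\end{example}

\begin{remark}
With $r=m$, Example~\ref{E2} shows that the threshold and the rate in Corollary~\ref{C1} are exact for every $m\ge3$. For $7\le r\le m$, it shows that the threshold in Corollary~\ref{C2} is exact. In the setting of Theorem~\ref{T0}, where one set is super-regular, the exact threshold is therefore $1/(m-2)$ for all $m\ge8$. The rate in Theorem~\ref{T2} is exact whenever the maximum in \eqref{kappa} is attained by its first term. For $r\ge7$, this is so for all $\hat c$ in some interval with right endpoint $1/(r-1)$, because at that endpoint the first term equals $1$ and the second is less than $1$.
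\end{remark}

Example~\ref{E2} gives no obstruction to convergence when $r\le2$. Our last example shows that a single set which is not super-regular can already destroy convergence.

\begin{example}\label{E3}
Identify $\R^6$ with the space $\mathbb C^2\times\R^2$ of points $(\zeta_1,\zeta_2,\tau_1,\tau_2)$. Set $q:=1.01$ and
\begin{gather*}
R(\zeta_1,\zeta_2,\tau_1,\tau_2):=q\,(\mathrm i\zeta_1,\mathrm i\zeta_2,\tau_1,\tau_2),\\
p:=(2,-2-2\mathrm i,100,0),\qquad\xi:=(1,1,100,0),\qquad e:=(0,0,1/5,1).
\end{gather*}
Let $Q$ be the closed convex cone generated by $B_{1/25}(e)$, let $D:=\{0\}\cup\{R^np\mid n\in\Z\}$, and set
$$
\Omega_1:=D+Q,\qquad\Omega_2:=\{\zeta_2=0\},\qquad\Omega_3:=\{\zeta_1=\zeta_2\}.
$$
The closed set $D$ and the point $\xi$ lie in the hyperplane $H:=\{\tau_2=0\}$. The component in $H$ of any $y\in Q$ has norm at most $\|y\|/4$. Indeed, on $B_{1/25}(e)$ this norm is at most $6/25$, while $\tau_2\ge24/25$. It follows that $\Omega_1$ is closed and that
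\begin{equation}\label{H}
d^2(h,Q)\ge\tfrac{15}{16}\|h\|^2\quad(h\in H).
\end{equation}

The normals to the three sets lie in the closed cones $Q^\circ$, $\Omega_2^\perp$ and $\Omega_3^\perp$. Suppose $u_1+u_2+u_3=0$ for vectors from these cones. As $e\in\Omega_2\cap\Omega_3$, we have $0=\langle u_1,e\rangle\le-\|u_1\|/25$. So $u_1=0$, and then $u_2=u_3=0$ since $\Omega_2+\Omega_3=\R^6$. By compactness, the collection is uniformly regular at $0$.

A direct computation gives
$$
\|R^np-\xi\|^2=12q^{2n}+2-4q^n\sin(n\pi/2)+10^4(q^n-1)^2.
$$
This is less than $12$ for $n=1$, and greater than $13$ for $n=0$ and $n=-1$. If $|n|\ge2$, then $t:=q^n-1$ satisfies $|t|>0.019$, and the expression is at least $10+20t+10012t^2>13$. Also $\|\xi\|^2>13$. By \eqref{H}, $d^2(\xi,z+Q)>12$ for all $z\in D\setminus\{Rp\}$. Furthermore, $\langle Rp-\xi,e\rangle=1/5>\|Rp-\xi\|/25$, so that $\xi-Rp\in Q^\circ$. Hence $P_{\Omega_1}(\xi)=\{Rp\}$.

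Projecting $Rp$ onto $\Omega_2$ and then onto $\Omega_3$ gives $R\xi$. The similarity $R$ maps each of the three sets onto itself, so one cycle takes $R^n\xi$ to $R^{n+1}\xi$ for every $n\in\Z$. The starting points $R^{-n}\xi$ tend to $0$ as $n\to\infty$, and the sequence of cyclic projections from each of them is unbounded.
\qedtr
\end{example}

\begin{remark}
In finite dimensions, uniform regularity alone guarantees local linear convergence if $m=2$ \cite{DruIofLew15} or if all the sets are super-regular \cite{DaoPha19}. Example~\ref{E3}, with copies of the whole space added if necessary, shows that it does not do so for any $m\ge3$ and $r\ge1$. When $m\ge3$ and $1\le r\le\min\{6,m-1\}$, Theorems~\ref{T1} and \ref{T2} bound the threshold for $\hat c$ from below, and Examples~\ref{E2} and \ref{E3} bound it from above. We do not know its exact value in these cases.
\end{remark}

\end{document}
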